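# Arbitrary fluctuation laws in finite populations: Realization theorems for the evolutionary Moran process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which laws can describe the stationary fluctuations of a large population playing a two-player game. We consider the frequency dependent Moran process with $N$ individuals and uniform mutation probability $\mu$ per strategy, where $N\mu=N^{o(1)}$. We construct a line segment of $43\times43$ payoff matrices, independent of $N$, on which every probability law on $[0,1]$ occurs as the limiting stationary law of the relative frequency of two strategies. This holds whenever $N\mu$ exceeds a fixed constant. If moreover $N\mu/\log N\to\infty$, then for each $0<\alpha<1/2$ every law on the real line occurs, in a game of the same size, as the limit law of fluctuations of order $N\mu^\alpha$ around an isolated mixed Nash equilibrium on which the population concentrates. The games are finely tuned, and this equilibrium is not evolutionarily stable.

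---

The frequency dependent Moran process [1] is the basic model of game dynamics in a finite population. Claussen and Traulsen [2] asked how its intrinsic fluctuations should be described, and when Gaussian noise is an adequate substitute. They computed the stationary distribution for $2\times2$ games as a quotient of Gamma functions and found that it can be far from Gaussian. One might hope that a longer list of special laws covers games with more strategies.

Later work gives descriptions under further assumptions. Gaussian and Fokker–Planck approximations apply over bounded times and near stable equilibria [3,4]. The stationary distribution is also accessible when mutation vanishes at fixed $N$ [5], or when selection is weak [6]. With three or more types, detailed balance can fail even for constant fitness [7]. Anomalous distributions can be produced by externally fluctuating payoffs [8].

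The closest results on what is possible concern other settings. Polynomial differential equations embed in Lotka–Volterra systems [9], and replicator dynamics is Turing complete [10]. These constructions require an initial condition on a special invariant manifold, which a stationary finite population does not remember. Stochastic reaction networks can approximate any discrete distribution in stationarity [11], but that construction uses a number of species that grows with the support of the target.

Here we show that no list of special laws suffices. With a fixed number of strategies and one real payoff parameter, every law is an exact large-population limit. We borrow the monomial lifting of [9], the idea of encoding a function in one frequency [12,13], and the logarithmic bookkeeping of rare types familiar from [14]. Noise-driven recurrence near heteroclinic cycles is also classical [15]. The new step is a mechanism by which a finite population, from any state, repeatedly prepares a prescribed initial condition with polynomial accuracy in a negligible fraction of its time.

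***Moran dynamics in $n\times n$ games.—*** Let $A$ have positive entries. Let $X_i$ be the number of individuals using strategy $i$, and put $x=X/N$. Self interactions are excluded, so the fitness of strategy $i$ is
$$\pi_i=\frac{\sum_jA_{ij}X_j-A_{ii}}{N-1}.$$
In each step a parent is chosen with probability proportional to fitness. With probability $n\mu$ its offspring receives a uniformly random strategy, and otherwise it inherits the parental one. The offspring replaces a uniformly chosen individual. This chain has a unique stationary distribution. We write $\theta=N\mu$, which may depend on $N$, and $L=\log N$.

**Theorem 1.** *There are a constant $\theta_0$, two strategies $+$ and $-$, and rational $43\times43$ matrices $A^0,A^1$, with $A(\omega)=A^0+\omega A^1$ positive for $\omega\in[1,2]$, such that the following holds. For every probability law $\nu$ on $[0,1]$ there is a dense set of $\omega\in[1,2]$ for which, whenever $\theta_0\le\theta=N^{o(1)}$, the stationary state satisfies*
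$$\frac{X_++X_-}{N}\to\frac12\ \text{ in probability},\qquad \frac{X_+}{X_++X_-}\Rightarrow\nu .$$

**Corollary.** *Fix a mutation sequence as in Theorem 1. For a residual set of $\omega\in[1,2]$, the stationary law of $X_+/(X_++X_-)$ has every probability law on $[0,1]$ as a limit point as $N\to\infty$.*

**Theorem 2.** *Let $0<\alpha<1/2$. There is an affine family $A(\omega)$, $\omega\in[1,2]$, of positive $43\times43$ matrices with a common isolated symmetric Nash equilibrium $x^*$, where $x_+^*=x_-^*=1/4$, such that the following holds. For every probability law $\nu$ on $\mathbb R$ there is a dense set of $\omega$ for which, whenever $\theta=N^{o(1)}$ and $\theta/\log N\to\infty$, the stationary state satisfies*
$$\frac XN\to x^*\ \text{ in probability},\qquad \frac{X_+-X_-}{N\mu^\alpha}\Rightarrow\nu .$$

We set $0/0=0$. Theorem 1 includes a bounded number of mutants per generation. Any fixed $\theta>0$ is covered if each strategy is split into $k\ge\theta_0/\theta$ identical copies and the copies are counted together, since the lumped process has parameter $k\theta$. In Theorem 2 the fluctuations have size $N^{1-\alpha+o(1)}$, so every exponent strictly between $1/2$ and $1$ occurs with every law.

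We first construct a deterministic orbit whose time statistics are prescribed. We then build a game in which the population cycles through three phases. *Calibration* erases the past. *Dilution* makes the calibrated strategies rare, and therefore slow. During the *run*, which occupies almost all the time, they follow the orbit and steer the strategies $\pm$.

***An orbit with prescribed statistics.—*** For $\tau\ge0$ put
$$E(\tau)=e^{(1+\tau)\sin\tau+\cos\tau-1},\qquad \psi(\tau)=\int_0^\tau E,\qquad Y(\tau)=\int_0^\tau\frac{(1-\sin t)\cos(\omega\psi(t))}{\sqrt{1+t}}\,dt .$$

**Lemma 1.** *Let $\chi\equiv1$ or $\chi=\cosh$, and let $\nu$ be a probability law on $[-\infty,\infty]$. For a dense set of $\omega\in[1,2]$, and all $\varphi\in C[-\infty,\infty]$,*
$$\lim_{T\to\infty}\frac{\int_0^T\varphi(Y)\chi(Y)\,d\tau}{\int_0^T\chi(Y)\,d\tau}=\int\varphi\,d\nu. \tag{1}$$

*Proof.* Take independent samples of $\nu$, and truncate the $k$th at $\pm\log\log(k+3)$. Let $F$ equal the $k$th truncated sample on $[k^4,(k+1)^4]$, except on a final fraction $k^{-1/6}$ of this interval, where it moves smoothly to the next sample. Then $F'=O(t^{-2/3})$ and $\cosh F=O(\log t)$. By the strong law and summation by parts, the occupation measures of $F$ almost surely converge to $\nu$. Fix such an $F$.

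Define $f(\tau)=F(t(\tau))$, where $dt/d\tau=\chi(F(t))$ and $t(0)=0$. Then $f'=o(\tau^{-1/2})$, and (1) holds with $f$ in place of $Y$. It suffices to arrange $Y-f\to0$.

Write $\psi_k=\psi(2\pi k)$, $Y_k=Y(2\pi k)$ and $\sigma_k=(1+2\pi k)^{-1/2}$. On the second half of $[2\pi k,2\pi(k+1)]$ the integral of $E$ tends to zero, so $\psi=\psi_{k+1}+o(1)$ there. On the first half the integral is $\int_0^\pi e^{2\pi k\sin t}E(t)\,dt$, which concentrates near $t=\pi/2$. Hence $\psi_{k+1}/\psi_k\to e^{2\pi}$.

The weight $1-\sin t$ has integrals $\pi-2$ and $\pi+2$ on the two halves, and $(\pi+2)/\sqrt2-(\pi-2)>2$. For large $k$, therefore,
$$\pm\cos(\omega\psi_{k+1})\ge1/\sqrt2\quad\Longrightarrow\quad 2\sigma_k\le\pm(Y_{k+1}-Y_k)\le2\pi\sigma_k. \tag{2}$$

Starting at a large index inside any given interval, choose nested closed intervals $\Omega_k$ of length $\pi/(2\psi_k)$. Since $\psi_{k+1}\ge5\psi_k$, we can impose the hypothesis of (2) throughout $\Omega_{k+1}$, with either sign. Choose the sign opposite to that of $e_k=Y_k-f(2\pi k)$ at the midpoint of $\Omega_k$. The oscillation of $Y_k$ over $\Omega_k$ is at most
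$$2\pi|\Omega_k|\sum_{j<k}\sigma_j\psi_{j+1}=O(\sigma_k).$$
For $\omega\in\bigcap\Omega_k$ there is thus a constant $C$ with the following property for large $k$. If $|e_k|>C\sigma_k$, then $|e_{k+1}|\le|e_k|-\sigma_k$. Otherwise $|e_{k+1}|\le2C\sigma_k$. As $\sum\sigma_k=\infty$ and $\sigma_k\to0$, we obtain $e_k\to0$, and hence $Y-f\to0$. ∎

Put $h_0=1+\tau$, $h_1=2+\cos\tau$, $h_2=2+\sin\tau$, $h_3=2+\cos\omega\psi$ and $h_4=2+\sin\omega\psi$. The logarithmic derivatives of $h_0,\dots,h_4,E,e^Y$ are, in this order,
$$\frac1{h_0},\quad\frac{2-h_2}{h_1},\quad\frac{h_1-2}{h_2},\quad\omega E\frac{2-h_4}{h_3},\quad\omega E\frac{h_3-2}{h_4},\quad h_0(h_1-2),\quad\frac{(3-h_2)(h_3-2)}{\sqrt{h_0}} .$$
When expanded, these expressions contain fifteen monomials. Divide each by its value at $\tau=0$, call the results $y_1,\dots,y_{15}$, and add $y_{16}=e^Y$ and $y_{17}=e^{-Y}$. Then
$$y_j'=y_j\sum_{k=1}^{17}M_{jk}y_k,\qquad y_j(0)=1,\qquad Y'=\sum_{k=1}^{17}\lambda_ky_k. \tag{3}$$
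Here $\lambda$ is rational, and $M$ is affine in $\omega$ with rational coefficients.

***The payoff matrix.—*** We denote strategies by their frequencies. Three *clock* strategies $r_0,r_1,r_2$ have total frequency $R$. Forty *block* strategies $u_j,v_j$, with $j\in\{+,-,0,1,\dots,17\}$, have total frequency $m$. The strategies $\pm$ of the theorems are $u_\pm$. Put $S=m-u_+-u_-$.

Let $A_{ij}=30+G_{ij}$, where the linear forms $\Pi=Gx$ are
$$\begin{aligned}
\Pi(r_0)&=r_2-3r_1,\qquad \Pi(r_1)=\eta S-3r_2,\qquad \Pi(r_2)=\rho r_1-3r_0,\\
\Pi(u_\pm)&=20(R-m)-\zeta v_\pm\pm\delta\Phi,\\
\Pi(u_0)&=20(R-m)-\zeta v_0-\alpha r_2-r_0,\\
\Pi(u_j)&=20(R-m)-\zeta v_j-\alpha r_2+\delta\sum_{k=1}^{17}M_{jk}(u_k-u_0)\qquad(1\le j\le17),\\
\Pi(v_j)&=20(R-m)+\zeta(u_j-2v_j)-\alpha r_2-r_0\qquad(\text{all }j).
\end{aligned} \tag{4}$$
The two theorems use two versions:

- *Game 1* has $\alpha=1/4$ and $\Phi=\sum_{k=1}^{17}\lambda_k(u_k-u_0)$.
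- *Game 2* has the given $\alpha$ and $\Phi=u_{16}-u_{17}-(u_+-u_-)$.

The positive rational constants
$$\zeta,\quad\bar p,\quad\rho,\quad\eta,\quad\delta,\quad\kappa$$
are chosen in this order, each sufficiently small in terms of $\alpha$ and its predecessors. None depends on $\omega$. The constants $\bar p$ and $\kappa$ occur only in the proof. All entries of $A$ lie between $5$ and $55$.

We will use the subspace
$$\Sigma=\{u_+=u_-,\ v_+=v_-,\ u_0=\dots=u_{17},\ v_0=\dots=v_{17}\}.$$
All terms containing $\delta$ vanish on $\Sigma$. When $r_0=0$, it is invariant under the replicator equation
$$\dot x_i=x_ig_i,\qquad g_i=(Gx)_i-x\cdot Gx.$$
The *drift* of a function means its derivative along this equation.

***Fluctuations along a trajectory.—*** Let Moran steps occur in continuous time at rate $N\bar\pi$, where $\bar\pi=\sum x_i\pi_i$. The stationary law of the original chain is that of this process reweighted by $\bar\pi$. We denote the generator by $\mathcal L$.

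For a nonempty set $I$ of strategies, let $X_I$ be its total count and put $\ell_I=\log(1+X_I)$. Let $g_I$ be the frequency-weighted mean of the $g_i$ over $I$. If $X_I=0$, use the rate of any member.

**Lemma 2.** *There is $\theta_0=\theta_0(\kappa)$ such that, if $\theta_0\le\theta=N^{o(1)}$, the following hold with probability tending to one, uniformly in the initial state. For all $I$, all $i$ and all $0\le s\le t\le N^3$:*

*(A) If $t-s\le N^{3/4}$, then*
$$\ell_I(t)-\ell_I(s)\ge\int_s^tg_I-\kappa L.$$

*(B) If $X_I\ge K\ge1+t-s$ on $[s,t]$, then*
$$\Big|\ell_I(t)-\ell_I(s)-\int_s^tg_I\Big|\le N^\kappa\sqrt{(1+t-s)/K}.$$

*(C) If $t-s\le1$ and $K=\max_{[s,t]}X_i$, then*
$$X_i(t)-X_i(s)=\int_s^t(X_ig_i+\theta\bar\pi)+O\big(\sqrt{L(K+\theta+L)}+\theta K/N\big).$$

*Proof.* The count $X_I$ increases at rate $\beta X_I+\iota$ and decreases at rate $\beta'X_I$, where $\beta,\beta'$ are bounded and
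$$\beta-\beta'=g_I+O(\theta/N),\qquad \iota=|I|\theta\bar\pi(1-X_I/N).$$
Fix $k\ge20/\kappa$ and put $\phi=(X_I+k)^{-k}$. Taylor expansion for the terms $\beta,\beta'$, and the inequality $(1+a)^{-k}\le1-ka/4$ for $0\le ka\le1$, give
$$\frac{\mathcal L\phi}{\phi}\le-kg_I+\frac{Ck^2-k\iota/4}{X_I+k}+\frac{Ck\theta}N.$$
For large $\theta_0$ the middle term is nonpositive when $X_I\le N/2$. Otherwise it is at most $O(k^2/N)$. Hence $\phi\exp\int(kg_I-C_k\theta/N)$ is a positive supermartingale. From any stopping time, it increases by a factor $N^{k\kappa/2}$ with probability at most $N^{-10}$. This gives (A) from that time.

For (B) and (C) we use Freedman's inequality [16]: a martingale starting at zero, with jumps bounded by $b$, reaches modulus $a$ while its predictable variation is at most $V$ with probability at most $2e^{-a^2/(2V+2ab)}$. While $X_I\ge K$, we have $\mathcal L\ell_I=g_I+O(\theta/K)$, the jumps of $\ell_I$ are $O(1/K)$, and its variation grows at rate $O(\theta/K)$. While $X_i\le K$, the count has unit jumps and variation rate $O(K+\theta)$. This gives (B) and (C) with failure probability $N^{-20}$ for each starting step, integer $K$ and integer bound on the duration.

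With probability tending to one there are at most $N^5$ steps, with gaps at most $N^{-1/2}$. A union bound finishes the proof. ∎

From now on we work on this event. Estimates are uniform over it and over all times up to $N^3$. We use two consequences repeatedly.

First, by (C), a smooth function of $x$ follows its drift with error $O(N^{-2/5})$ per unit time. Second, (B) bounds a rare group from above if it is applied from the last time at which $X_I\le K$. For $K=N^{3\kappa}$ the error is $O(N^{-\kappa/2})$ per unit time. Thus a group with growth rate at most $-c$ decays exponentially until $X_I=O(N^{3\kappa})$, and then stays there. We say that it is *at the floor*. The same holds for rates measured relative to a group whose frequency is bounded below.

The drift of $\log(m/R)$ is
$$20(1-2m)+\text{a term of modulus at most }5. \tag{5}$$
Thus the block, or the clock, has growth rate at least $1$ whenever its frequency is at most $1/3$. By (A) and (C), we have $m,R\in[1/4,3/4]$ from time $3L$ on. We consider only such times.

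***The clock.—*** Put $p_i=r_i/R$, with indices modulo $3$. Let $\gamma_i$ be the drift of $\log p_i$ per unit of *clock time* $\int R\,dt$. With $(\rho_0,\rho_1,\rho_2)=(0,\rho,1)$, Eq. (4) gives
$$\begin{aligned}
\gamma_{i+1}-\gamma_i&=\rho_ip_i+3p_{i+1}+O(\eta S+p_{i+2}),\\
\gamma_{i+2}&\le\rho_{i+1}p_{i+1}-3p_i^2+O(\eta S+p_{i+2}),
\end{aligned} \tag{6}$$
with absolute constants. We also have the exact identity
$$g(r_1)-g(r_0)=\eta S+3r_1-4r_2. \tag{7}$$

**Lemma 3.**

*(i) From a time at which $p_{i+2}\le N^{-1/2}$, and as long as $p_{i+1}<1/2$, the frequency $p_{i+2}$ stays below $2N^{-1/2}$ and decays exponentially to the floor. For $i=1,2$ this stage lasts $O(L)$.*

*(ii) From a time at which $p_{i+1}\ge1/2$ and $p_{i+2}\le2N^{-1/2}$, the frequency $p_i$ decays exponentially. Within time $2L$ it is at most $N^{-1/2}$, and until then $p_{i+2}\le N^{-1/10}$.*

*(iii) If $r_2$ is at the floor and $r_1\ge N^{-1/4}$, then $p_1$ reaches $1/2$ within time $O(1/r_1)$.*

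*Proof.* In (i), Eq. (6) gives $\gamma_{i+2}\le-1/5$. For $i=1,2$ it also gives $\gamma_{i+1}\ge\rho/5$, so (A) bounds the duration. In (ii) we have $\gamma_{i+1}-\gamma_i\ge1.4$ and $\gamma_{i+2}\le1.1$. Both claims follow over a clock time $0.36L$. In (iii), the rate (7) is at least $2r_1$. Hence $r_1/r_0$ doubles in time $O(1/r_1)$, with error $o(1)$ in (B). Sum over the doublings. ∎

Call a time a *start* if $p_1\ge1/2$ and $p_2\le2N^{-1/2}$.

**Lemma 4.** *With probability tending to one, uniformly in the initial state, a start occurs before time $N^2$.*

*Proof.* For $S=0$ the clock has the rest point $p^*\propto(1+4\rho/9,\,4/3,\,1)$, whose coordinates exceed $1/4$. Per unit of clock time, $Q=\sum p_i^*\log(p_i^*/p_i)$ has drift at least
$$\tfrac12|p-p^*|^2-4\eta S|p-p^*|.$$
Choose an absolute constant $q>0$ such that $Q\le2q$ implies $\min p_i\ge1/5$. For small $\eta$ the drift is bounded below by a positive constant on $\{Q\ge q\}$. By (B), once $Q\ge2q$, some $p_i$ is at most $N^{-1/2}$ within time $O(L)$.

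While $Q<2q$ we have $r_2\ge1/20$. Each strategy counted in $S$ then earns at least $\alpha/30$ less than either of $u_\pm$. By (A), the pair $u_\pm$ makes up half of the block within time $O(L)$, and then $S$ decays to the floor. In the region where $Q<2q$, $S\le N^{-2/3}$ and $1/4\le m\le3/4$, Taylor expansion gives
$$\mathcal LQ\ge c|p-p^*|^2-C|p-p^*|(S+\theta/N)+c/N\ge c'/N.$$
The term $c/N$ comes from jumps between clock strategies, because the Hessian of $Q$ at $p^*$ is positive definite on the clock simplex. By Dynkin's formula the expected exit time is $O(N)$. On the event of Lemma 2, the exit must be through $Q\ge2q$.

Applying Lemma 3 at most twice around the cycle, we now reach $p_2\le N^{-1/2}$. Unless a start occurs first, $r_2$ then reaches the floor. In the region where $r_1\le N^{-1/4}$, $r_2\le N^{-4/5}$ and $1/4\le m\le3/4$,
$$\mathcal L\frac{r_1}{r_0}=\frac{r_1}{r_0}(\eta S+3r_1-4r_2)+\frac{\theta\bar\pi}{Nr_0}+O\Big(\frac{\theta r_1}N+\frac\theta{N^2}\Big)\ge\frac cN.$$
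The expected exit time is again $O(N)$, and on the event of Lemma 2 the exit is through $r_1>N^{-1/4}$. Lemma 3(iii) and Markov's inequality finish the proof. ∎

We now follow one cycle from a start $t_0$. Nothing is assumed about the composition of the block at that time.

***Calibration.—*** Let $z=(u,v)/m$, and let $z^*$ be the uniform vector, with entries $1/40$. Let $t_1$ be the first time after $t_0$ at which $p_2\ge\bar p$.

**Lemma 5.** *We have $t_1-t_0=O(L)$. On $[t_1-L,t_1]$, the strategy $r_0$ is at the floor and $z$ lies in a small fixed neighborhood $\mathcal U$ of $z^*$. Moreover, $\operatorname{dist}(z(t_1),\Sigma)\le N^{-1/3}$.*

*Proof.* Lemma 3 gives $t_1-t_0=O(L)$. Since $\gamma_2\le2\rho$ while $p_2\le N^{-1/4}$, this bound on $p_2$ persists until $t_0+L/(9\rho)$. Lemma 3 also gives $p_0\le2N^{-1/2}$ on $[t_0+2L,t_1]$ and, for small $\rho$, the assertion about the floor.

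Let $H$ be the replicator field of the $40\times40$ matrix $B$ defined by
$$(Bz)_{u_j}=-z_{v_j},\qquad(Bz)_{v_j}=z_{u_j}-2z_{v_j}.$$
The drift of $z$ is
$$m\zeta H(z)+O(\delta+r_0+r_2), \tag{8}$$
where the bound also holds for first derivatives in $z$. Write $z-z^*=(d^u,d^v)$. Direct calculation gives
$$(z^*-z)\cdot Bz=2|d^v|^2,\qquad H\cdot\nabla(d^u\cdot d^v)=\tfrac1{40}|d^u|^2+O(|d^v|). \tag{9}$$

Let brackets denote time averages over $W=[t_0+2L,\,t_0+L/(18\rho)]$. By (A) for each block strategy, and (B) for the block,
$$\int_W\frac1{40}\sum_{i\in\text{block}}(g_i-g_{\text{block}})\,dt\le2L.$$
By (9), the integrand is $2m\zeta|d^v|^2+O(\delta)+o(1)$. Also, the drift of the bounded function $d^u\cdot d^v$ has average $o(1)$. Hence, with an absolute constant $C$,
$$\langle|d^v|^2\rangle\le C\frac{\rho+\delta}\zeta+o(1),\qquad\langle|d^u|^2\rangle\le C\Big(\langle|d^v|\rangle+\frac\delta\zeta\Big)+o(1).$$
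So at some $t'\in W$, the vector $z$ is as close to $z^*$ as we require.

On vectors with $\sum d^u_j=\sum d^v_j=0$, the derivative $DH(z^*)$ acts in each pair of coordinates as $\frac1{40}\left(\begin{smallmatrix}0&-1\\1&-2\end{smallmatrix}\right)$. On the remaining tangent direction it acts as $-1/40$. All its eigenvalues are therefore $-1/40$. In a suitable Euclidean norm, $H$ is strictly contracting on a ball $\mathcal U$ around $z^*$. For small $\bar p/\zeta$ and $\delta/\zeta$, the field (8) contracts there at rate $c\zeta$ up to time $t_1$, and solutions starting near the center remain in $\mathcal U$.

Let $\tilde z$ solve the block equation with the same $m(t)$ and $r_2(t)$, but with $r_0=0$ and $\tilde z(t')=z^*$. It stays in $\Sigma$, and contraction gives
$$|z(t)-\tilde z(t)|\le Ce^{-c\zeta(t-t')}+O(N^{-2/5})\qquad(t'\le t\le t_1).$$
Since $t_1-t'\ge L/(18\rho)$ and $\rho/\zeta$ is small, the lemma follows. ∎

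***Dilution.—*** Put
$$w=\sqrt{u_+u_-},\qquad\xi=\tfrac12\log(u_+/u_-).$$
Let $t_*$ be the first time after $t_1$ at which $p_0\ge1/2$. Put $t_3=t_*+L^2$ and $\varepsilon=u_1(t_3)/w(t_3)$.

**Lemma 6.** *We have $t_3-t_1=O(L^2)$ and $\varepsilon=N^{-\alpha+O(\kappa)}$. At time $t_3$ the strategies $r_2$, $u_0$ and all $v_j$ are at the floor, and*
$$r_1=O(N^{-1/2}),\qquad\xi=o(1),\qquad u_j/w=\varepsilon\big(1+O(N^{-\alpha/150})\big)\quad(1\le j\le17).$$

*Proof.* By (6), $p_2$ reaches $1/2$ within time $O(1)$ of $t_1$. By Lemma 3, $r_1$ then decays exponentially to $O(N^{-1/2})$, and $r_2\ge1/9$ until $t_*=t_1+O(L)$. After $t_*$, the strategy $r_2$ decays exponentially to the floor. We have
$$g(r_0)-g(r_2)=r_2+3r_0-(3+\rho)r_1. \tag{10}$$
On $[t_1,t_*]$ the integral of $r_1$ is bounded. So is that of $r_0$, which grows exponentially once it exceeds $N^{-1/2}$. Since $r_0$ starts at the floor, (A) and (B) give
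$$\int_{t_1}^{t_3}r_2\,dt=(1+O(\kappa))L. \tag{11}$$

When $r_0+r_2\ge1/9$ and $\zeta\le\alpha/36$, every strategy counted in $S$ has growth rate at most $\zeta S-\alpha r_2/2$ relative to $w$. For $u_0$ and the $v_j$ this rate is at most $-(\alpha r_2+r_0)/2$. Thus
$$S(t)\le Ce^{-\alpha(\min(t,t_*)-t_1)/36}\qquad(t_1\le t\le t_3), \tag{12}$$
and $u_0$ and the $v_j$ reach the floor by $t_3$. For the part after $t_*$, note that (11) makes $S(t_*)$ polynomially small. In particular $\int_{t_1}^{t_3}S\,dt=O(1)$.

The drift of $\xi$ is $O(S)$, plus a term directed towards zero in Game 2. Hence $\xi$ stays bounded and $w$ stays bounded below, which justifies the use of (B) for $u_\pm$ throughout. For fixed $t'$, Lemma 5 and the invariance of $\Sigma$ give $\xi(t_1+t')=o(1)$. By (12), $|\xi|$ can subsequently increase by at most $Ce^{-ct'}+o(1)$. Thus $\xi(t_3)=o(1)$. The bound on $r_1$ persists because $\gamma_1\le O(S+p_1)$.

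Let $t_2$ be the first time after $t_1$ at which $r_0\ge N^{-1/2}$. By (6), $t_2-t_1\ge L/3$. Hence $S\le N^{-\alpha/120}$ on $[t_2,t_3]$. Relative to $w$, the strategies $u_1,\dots,u_{17}$ grow at rate $-\alpha r_2+O(S)$. Until $t_2$ the same holds for $u_0,v_0,\dots,v_{17}$, up to $O(N^{-1/2})$. By (11), their counts exceed $N^{1/2}$ on these intervals, and $\varepsilon=N^{-\alpha+O(\kappa)}$.

Let $D$ be the largest of $|\log(u_j/u_k)|$ and $|\log(v_j/v_k)|$, for $0\le j,k\le17$. Each of these logarithms has drift $O(SD+r_0)$. Lemma 5, (B) and Gronwall's inequality give $D(t_2)\le N^{-1/5}$. After $t_2$, the logarithmic ratios among $u_1,\dots,u_{17}$ have drift $O(S)$, whose integral is $O(L^2N^{-\alpha/120})$. This proves the last assertion. ∎

***The run.—*** Let $t_4$ be the first time after $t_3$ at which $r_1\ge N^{-\alpha/2}$, and define
$$\tau(t)=\delta\varepsilon\int_{t_3}^tw\,dt'. \tag{13}$$
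The quantity $\int S\,dt$ controls the amplification of errors, and by (7) it also drives the invasion of $r_1$. This is why the run ends before it loses accuracy.

**Lemma 7.** *We have $t_4-t_3\le N^{1/2}$ and $\tau(t_4)\to\infty$. On $[t_3+L^2,t_4]$, both $r_0$ and $u_++u_-$ equal $1/2+o(1)$. On this interval,*
$$\begin{aligned}
\xi&=Y(\tau)+o(1)&&\text{in Game 1},\\
\sinh\xi&=\varepsilon\sinh Y(\tau)+o(\varepsilon)=o(1)&&\text{in Game 2}.
\end{aligned}$$

*Proof.* Put
$$\Delta(t)=\max_{1\le j\le17}\Big|\log\frac{u_j}{\varepsilon wy_j(\tau)}\Big|,\qquad a=\min\Big(\frac\alpha{150},\frac{1-2\alpha}4\Big).$$
Work up to $t_4$, or up to the first failure of one of the conditions
$$t-t_3\le N^{1/2},\qquad\Delta\le1,\qquad S\le N^{-\alpha/2},\qquad\begin{cases}|\xi-Y|\le1&\text{(Game 1)},\\|\xi|\le1&\text{(Game 2)}.\end{cases} \tag{14}$$
We will improve each of them. Throughout, $r_2$, $u_0$ and the $v_j$ have negative relative growth rates and stay at the floor.

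By (7) and (A), $\eta\int S\,dt\le2L$. Since $\Delta\le1$, it follows that
$$\int_0^\tau\sum_ky_k\,d\tau'\le6\delta L/\eta. \tag{15}$$
Let $b=C\delta/\eta$, with a sufficiently large absolute constant $C$, and take $\delta$ so small that $b\le a/10$. By (3) and (15), $N^{-b}\le y_j\le N^b$. In particular $\cosh Y\le N^b$.

The identity $2w\cosh\xi=m-S$ and (14) give $w\cosh Y\ge c$ in both games. Using $y_{16}+y_{17}=2\cosh Y$ for the lower bound, we obtain
$$c\varepsilon\le S\le C\varepsilon N^b,\qquad t-t_3\le CL/\varepsilon\le N^{\alpha+O(\kappa)}.$$
This improves the first and third conditions in (14).

The counts of $u_\pm,u_1,\dots,u_{17}$ are at least $N^{1-\alpha-2b-O(\kappa)}$. Their errors in (B) are therefore at most $N^{\alpha-1/2+b+O(\kappa)}\le N^{-a}$. The strategies at the floor contribute less than this to the integrated growth rates. Comparing (3) with (4) gives
$$\Delta(t)\le CN^{-a}+C\int_0^{\tau(t)}\Delta\sum_ky_k\,d\tau'.$$
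By (15) and Gronwall's inequality, $\Delta=O(N^{-a+b})$.

In Game 1, the drift of $\xi$ is $\delta\sum\lambda_ku_k$, up to terms at the floor. By (3) and (15), $\xi-Y=o(1)+O(LN^{-a+b})=o(1)$.

In Game 2, the drift of $\xi$ is
$$2\delta w(\varepsilon\sinh Y-\sinh\xi)+o(\varepsilon).$$
Here $w\ge c$. The error in (B) per unit time is $O(N^{\kappa-1/2})=o(\varepsilon)$, and the target $\varepsilon\sinh Y$ moves at speed $O(\varepsilon^2N^b)=o(\varepsilon)$. Therefore
$$|\sinh\xi-\varepsilon\sinh Y|\le o(1)e^{-c(t-t_3)}+o(\varepsilon).$$
Thus no condition in (14) fails before $t_4$. The remainder in (5) is now $o(1)$, so $m=1/2+o(1)$ from $t_3+L^2$ on.

Finally, fix $T$. While $\tau\le T$ we have $\int S\,dt=O_T(1)$. As long as $r_1\le LN^{-1/2}$, we also have $\int r_1\,dt=o(1)$. Then (7) and (B), with $K=N^{1/2}$, give $r_1=O_T(N^{-1/2})$. So $\tau(t_4)>T$ for large $N$. ∎

By Lemma 3(iii), a new start follows $t_4$ within time $O(N^{\alpha/2})$. By (13), the run lasts at least $1/\varepsilon=N^{\alpha+O(\kappa)}$. The rest of the cycle lasts $O(L^2+N^{\alpha/2})$. Hence the interval $[t_3+L^2,t_4]$ occupies a fraction $1-o(1)$ of every cycle.

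***Stationary distribution for an arbitrary law.—*** *Proof of Theorem 1.* Take Game 1. Transport $\nu$ to $[-\infty,\infty]$ by the inverse of $\xi\mapsto(1+e^{-2\xi})^{-1}$. Choose $\omega$ from Lemma 1 for this law and $\chi=\cosh$. During the run, Lemma 7 and (13) give
$$\frac{X_+}{X_++X_-}=\frac1{1+e^{-2Y(\tau)}}+o(1),\qquad dt=\frac{4+o(1)}{\delta\varepsilon}\cosh Y(\tau)\,d\tau.$$
Since $\tau(t_4)\to\infty$, Eq. (1) shows that the time average of any continuous function $\varphi$ of this ratio, over any cycle, is $\int\varphi\,d\nu+o(1)$.

By Lemma 4, with probability tending to one, complete cycles fill $[0,N^3]$ except for a total time $O(N^2)$. The time average over $[0,N^3]$ thus converges in probability to $\int\varphi\,d\nu$, uniformly in the initial state. Starting in stationarity and taking expectations proves the convergence for the continuous-time process.

The same argument gives $r_0\to1/2$ and $u_++u_-\to1/2$ in probability. On the segment $r_0=u_++u_-=1/2$ we have $x\cdot Gx=0$. Hence the bounded weight $\bar\pi$ tends to $30$ in probability, and the original chain has the same limits. ∎

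*Proof of the Corollary.* For fixed $N$, the stationary law is continuous in $\omega$. Let $O$ be a nonempty open set of laws on $[0,1]$. The set of $\omega$ for which the law of the ratio lies in $O$ for some $N\ge N_0$ is open. It is dense by Theorem 1. Intersect these sets over all $N_0$ and over a countable base of sets $O$. ∎

***Fluctuations around the Nash equilibrium.—*** It remains to identify the scale $\varepsilon$.

**Lemma 8.** *If in addition $\theta/L\to\infty$, then $\varepsilon/\mu^\alpha\to K_*$, uniformly over cycles. The constant $K_*\in(0,\infty)$ depends neither on $\omega$ nor on the mutation sequence.*

*Proof.* By (C), the paths $x(t_1+\cdot)$ have subsequential limits, locally uniformly on $\mathbb R$, and these solve the replicator equation. By Lemma 5, any limit $\hat x$ lies in $\Sigma$, has $r_0=0$ and $p_2(0)=\bar p$, and satisfies $z\in\mathcal U$ at negative times.

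As $t\to-\infty$, Eq. (6) gives $r_2\to0$, and contraction in $\mathcal U$ gives $z\to z^*$. The drift of $\log(m/R)$ then tends to the strictly decreasing function
$$20(1-2m)-(\zeta/40+19\eta/20)m,$$
so $m$ tends to its zero. Within the face $r_0=0$, the limiting rest point is hyperbolic and has exactly one unstable direction, the invasion of $r_2$. Thus $\hat x$ is the branch $r_2>0$ of its unstable manifold, with the time origin fixed by $p_2(0)=\bar p$. The limit is therefore unique. It does not depend on $\omega$, because it lies in $\Sigma$.

Put $Z=r_0/\mu$. By (C) and $\theta/L\to\infty$, it follows the equation
$$\dot Z=g(r_0)Z+\bar\pi,$$
with error $o(\sqrt{1+Z})+O(Z\theta/N)$ per unit time. On $[t_1-L,t_1]$ we have $\int_s^tg(r_0)\le C-c(t-s)$, and initially $Z=O(N^{3\kappa})$. Variation of constants gives
$$Z(t_1+t)\to\hat Z(t)=\int_{-\infty}^t\hat x(s)\cdot A\hat x(s)\,\exp\Big(\int_s^tg(r_0)\Big)ds,$$
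with $g(r_0)$ evaluated along $\hat x$. The function $\hat Z$ is positive and tends to infinity.

Fix a large $t'$. On $[t_1+t',t_*]$ the variable $Z$ grows exponentially. The total contribution of mutation and noise to $\log Z$ on this interval is thus $O(1/\hat Z(t'))+o(1)$. Since $r_0/r_2=1+o(1)$ at $t_*$, integration of (10) gives
$$\int_{t_1+t'}^{t_*}(r_2+3r_0)\,dt=\log\frac1\mu-\log\frac{\hat Z(t')}{\hat r_2(t')}+\text{error},$$
where the error vanishes as first $N\to\infty$ and then $t'\to\infty$.

The integrals $\int_{t_1}^{t_*}r_0\,dt$ and $\int_{t_*}^{t_3}r_2\,dt$ converge to constants. Indeed, near $t_*$ the clock follows, in clock time, the scalar replicator equation on the edge $p_1=0$, and both integrals have exponentially small tails up to $o(1)$. It follows that $\int_{t_1}^{t_3}r_2\,dt-\log(1/\mu)$ converges to a constant determined by $\hat x$.

Finally, the drift of $\log(u_1/w)$ is $-\alpha r_2$ plus a linear form of size $O(S)$. By (12), the integral of this form converges to its integral along $\hat x$. Hence $\log\varepsilon-\alpha\log\mu$ converges as asserted. ∎

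*Proof of Theorem 2.* Take Game 2, and let $x^*$ have $r_0=1/2$ and $u_\pm=1/4$. At $x^*$, the payoff $\Pi$ is negative for $r_2$, $u_0$ and the $v_j$, and zero for all other strategies. So $x^*$ is a Nash equilibrium.

A nearby symmetric equilibrium uses $r_0$ and $u_\pm$, but not $r_2$. By (7) it satisfies $\eta S+3r_1\le0$, so $S=r_1=0$. Equality of the remaining payoffs forces $u_+=u_-$ and $m=R$. Thus $x^*$ is isolated.

Choose $\omega$ from Lemma 1, with $\chi\equiv1$, for the image of $\nu$ under $y\mapsto\operatorname{arsinh}(2y/K_*)$. By Lemmas 7 and 8, during all but a vanishing fraction of each cycle we have $x=x^*+o(1)$ and
$$\frac{X_+-X_-}{N\mu^\alpha}=\frac{2w\sinh\xi}{\mu^\alpha}=\Big(\frac{K_*}2+o(1)\Big)\sinh Y(\tau)+o(1),\qquad dt=\frac{4+o(1)}{\delta\varepsilon}\,d\tau.$$
The averaging argument of Theorem 1, applied to continuous test functions of compact support, completes the proof. ∎

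***In summary,*** the non-Gaussian laws found in [2] for two strategies do not extend to a list of special laws for general games. With 43 strategies, and under the stated conditions on mutation, every law is a stationary limit. The large-population limit can also fail to exist.

The construction has limitations. The games are finely tuned, and by (7) the equilibrium in Theorem 2 is not evolutionarily stable. The limits are approached very slowly, since (15) allows only $\tau=O(\log\log N)$ in each run. We have not proved Theorem 2 for bounded $N\mu$, and we do not know the smallest number of strategies for which either theorem holds.

---

[1] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature **428**, 646 (2004).

[2] J. C. Claussen and A. Traulsen, Phys. Rev. E **71**, 025101(R) (2005).

[3] T. G. Kurtz, J. Appl. Probab. **8**, 344 (1971).

[4] A. Traulsen, J. C. Claussen, and C. Hauert, Phys. Rev. E **74**, 011901 (2006).

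[5] D. Fudenberg and L. A. Imhof, J. Econ. Theory **131**, 251 (2006).

[6] T. Antal, A. Traulsen, H. Ohtsuki, C. E. Tarnita, and M. A. Nowak, J. Theor. Biol. **258**, 614 (2009).

[7] D. Braha and M. A. M. de Aguiar, arXiv:2607.06732 (2026).

[8] F. Stollmeier and J. Nagler, Phys. Rev. Lett. **120**, 058101 (2018).

[9] L. Brenig and A. Goriely, Phys. Rev. A **40**, 4119 (1989).

[10] G. P. Andrade, R. Frongillo, and G. Piliouras, *No-regret learning in games is Turing complete*, arXiv:2202.11871 (2022).

[11] D. Cappelletti, A. Ortiz-Muñoz, D. F. Anderson, and E. Winfree, Theor. Comput. Sci. **801**, 64 (2020); arXiv:1810.02854.

[12] M. Boshernitzan, Ann. of Math. **124**, 273 (1986).

[13] O. Bournez and A. Pouly, *A universal ordinary differential equation*, Log. Methods Comput. Sci. **16** (2020); arXiv:1702.08328.

[14] N. Champagnat, S. Méléard, and V. C. Tran, Ann. Appl. Probab. **31**, 1820 (2021).

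[15] E. Stone and P. Holmes, SIAM J. Appl. Math. **50**, 726 (1990).

[16] D. A. Freedman, Ann. Probab. **3**, 100 (1975). For continuous time, see G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics* (Wiley, New York, 1986), Appendix B.
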